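\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2(\mathbb{R}^p)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\id}{\mathrm{id}}

\title{Gaussian processes with Wasserstein covariances:\\ rigidity and Hilbertian embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a Gaussian process indexed by multidimensional distributions can have a covariance that depends only on the quadratic Wasserstein distance. We first prove that if the square exponential kernel is positive definite on a geodesic metric space for a single length scale, then the space is isometric to a convex subset of a Hilbert space. For a convex family of distributions, this means that the embedding by optimal transport maps is exact. We then consider arbitrary continuous functions of the distance, in dimension at least two. A location-scale family carries a nonconstant covariance of this form if and only if it embeds isometrically in a Hilbert space. The same condition is necessary for a continuous feature map merely to rank neighbours as the Wasserstein distance does. No such covariance exists on the centred bivariate Gaussian distributions. None exists on any $C^m$ neighbourhood of a smooth positive density, however large $m$ and however small the neighbourhood.
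\end{abstract}

\section{Introduction}

A Gaussian process model is specified by a positive definite kernel. When the index set has a natural metric, one would like the kernel to be radial, that is, a function of that metric. For inputs that are probability distributions, a natural metric is the Wasserstein distance $W_2$. On the real line, quantile functions embed it isometrically in a Hilbert space, so the usual radial kernels are available \citep{BGLV}.

For distributions on $\R^p$ with $p\geq2$, \citet{BSGLS} observed numerically that $\exp(-W_2^2)$ is not positive definite. They replaced $W_2$ by the $L^2$ distance between optimal transport maps issued from a reference distribution. This always gives a valid kernel, at the price of changing the metric. Their work leaves open whether the change is necessary. One could hope to keep the exact distance by tuning the length scale, by taking a rougher function of $W_2$, or by restricting the inputs to Gaussian distributions or to smooth densities.

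Earlier results do not exclude these possibilities. The distance $W_2$ is not Hilbertian for $p\geq2$ \citep[Section 8.3]{PC}, so by \citet{Sa} the square exponential kernel fails for \emph{some} length scale. Likewise, \citet{FLH} showed that a geodesic space is flat if this kernel is positive definite for \emph{all} length scales. The question of individual length scales was raised by \citet{FH}. It has been answered for particular spaces: the circle \citep{DMO}, closed manifolds that are not simply connected \citep{Li}, and symmetric spaces, with some cases treated numerically \citep{DMOS}. Concerning other functions of the distance, \citet{ANN} proved that the whole Wasserstein space over $\R^3$ has no uniform embedding in a Hilbert space. That obstruction disappears on the families used in statistics, since classes with a bounded moment of order greater than two have bi-H\"older embeddings \citep{LM}.

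In this paper we first settle the question of individual length scales for all geodesic spaces. One positive definite square exponential kernel forces the space to be a convex subset of a Hilbert space. No smoothness, completeness, symmetry or curvature sign is assumed. The proof turns the eikonal equation for the distance into an identity between entire functions.

We then allow any continuous function of $W_2$. We characterize the location-scale families that carry a nonconstant radial kernel. We also show that there is no such kernel on centred Gaussian distributions, or on small smooth perturbations of a density. The last result holds even when the class is within distortion $1+\varepsilon$ of a subset of a Hilbert space. Its proof uses the failure of optimal maps to compose around a small triangle.

These results show that the construction of \citet{BSGLS} is complete in the following sense. On a convex location-scale family, every continuous covariance that is a function of $W_2$ coincides with the same function of their distance between transport maps.

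Section \ref{s:back} recalls the definitions and describes the families on which the transport embedding is exact. Section \ref{s:geo} treats the square exponential kernel on geodesic spaces. Section \ref{s:gen} treats general radial kernels on distributions. Section \ref{s:conc} concludes. The longer proofs are in the appendix.

\section{Radial kernels for distributions and Hilbert space embedding}\label{s:back}

\subsection{Background}

A symmetric kernel $K$ on a set $E$ is \emph{positive definite} if $\sum_{i,j}c_ic_jK(x_i,x_j)\geq0$ for all finite families $x_i\in E$, $c_i\in\R$. Equivalently, $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a \emph{feature map} $\Phi$ into a real Hilbert space. The kernel is \emph{conditionally negative definite} if the sum is nonpositive whenever $\sum_ic_i=0$.

A metric space $(E,d)$ is \emph{Hilbertian} if it is isometric to a subset of a Hilbert space. We use two facts from \citet{Sa}. The space is Hilbertian if and only if $d^2$ is conditionally negative definite. A kernel $\psi$ is conditionally negative definite if and only if $e^{-\lambda\psi}$ is positive definite for all $\lambda>0$. By the second fact, our nonexistence results for covariances also apply to variograms.

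A \emph{radial kernel} is a kernel $F(d(x,y))$ with $F:[0,\infty)\to\R$ continuous. A \emph{geodesic} is an isometric map from an interval $[0,L]$, $L>0$, into $E$. The space is \emph{geodesic} if any two distinct points are joined by at least one geodesic.

Let $\W$ be the set of probability measures on $\R^p$ with a finite second moment, with the distance
\[
W_2^2(\mu,\nu)=\min\{\E|X-Y|^2:\ X\sim\mu,\ Y\sim\nu\}.
\]
We refer to \citet{V} for the following facts. For each pair $\mu,\nu$ there is a lower semicontinuous convex potential $\varphi$ such that a coupling is optimal if and only if $Y\in\partial\varphi(X)$ almost surely. Weak limits of optimal couplings are optimal when the marginals converge in $W_2$. If $\nu=T_\sharp\mu$ and $T:\R^p\to\R^p$ is smooth with a symmetric positive definite Jacobian, then $T$ is the gradient of a convex function and gives the only optimal coupling.

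\subsection{Families on which the optimal transport embedding is exact}

Let $\bar\mu$ be an absolutely continuous reference distribution, and let $T_\mu$ be the optimal map from $\bar\mu$ to $\mu$. The kernels of \citet{BSGLS} are
\begin{equation}\label{eq:lot}
K(\mu,\nu)=F\big(\|T_\mu-T_\nu\|_{L^2(\bar\mu)}\big).
\end{equation}
We call $\M\subset\W$ \emph{convex} if $(\M,W_2)$ is geodesic. We call it \emph{compatible} if for all $\mu_1,\dots,\mu_n\in\M$ there are random vectors $Y_i\sim\mu_i$ such that every pair $(Y_i,Y_j)$ is an optimal coupling. The quantile coupling has this property when $p=1$. Compatible families are studied by \citet{BLL} and \citet{PZ}. The following elementary proposition relates them to Hilbertian families.

\begin{proposition}\label{p:comp}
A convex family $\M$ is Hilbertian if and only if it is compatible. In that case $\M$ contains a Wasserstein barycenter of each of its finite subsets, and for every absolutely continuous $\bar\mu\in\M$,
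\begin{equation}\label{eq:exact}
W_2(\mu,\nu)=\|T_\mu-T_\nu\|_{L^2(\bar\mu)},\qquad\mu,\nu\in\M.
\end{equation}
\end{proposition}

\begin{proof}
If $\M$ is compatible, its finite subsets embed isometrically in $L^2$, so $W_2^2$ is conditionally negative definite. Conversely, take $\mu_1,\dots,\mu_n\in\M$ and any $\nu\in\W$. Glue optimal couplings $(X,Y_i)$ of $(\nu,\mu_i)$ along $X$. Then
\[
\frac1{2n}\sum_{i,j}W_2^2(\mu_i,\mu_j)\leq\frac1{2n}\sum_{i,j}\E|Y_i-Y_j|^2\leq\sum_i\E|Y_i-X|^2=\sum_iW_2^2(\nu,\mu_i).
\]
If $\M$ is convex and Hilbertian, its image in the Hilbert space is convex. Choose $\nu\in\M$ corresponding to the mean of the images of the $\mu_i$. The two ends of the display are then equal. Hence $\nu$ is a barycenter and all pairs $(Y_i,Y_j)$ are optimal. Compatibility of $\bar\mu,\mu,\nu$ and uniqueness of optimal couplings from $\bar\mu$ give \eqref{eq:exact}.
\end{proof}

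\section{Gaussian processes indexed on geodesic spaces}\label{s:geo}

On a general metric space, one length scale says little. For instance, on any finite metric space the square exponential kernel is positive definite at short range. On a geodesic space, one length scale determines the geometry.

\begin{theorem}[One length scale suffices]\label{t:one}
Let $(E,d)$ be a geodesic metric space. The following statements are equivalent.
\begin{enumerate}
\item The kernel $\exp(-d^2/\ell^2)$ is positive definite for some $\ell>0$.
\item It is positive definite for all $\ell>0$.
\item $E$ is isometric to a convex subset of a Hilbert space.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. The feature map of $K=e^{-d^2/2}$ sends each geodesic to a screw line in the sense of \citet{NS}, and this curve extends to an entire function. The eikonal equation $|\nabla d|=1$ reads $|\nabla K|^2=-2K^2\log K$. Along a geodesic, $K$ and $|\nabla K|^2$ are entire, so $K$ has no complex zero. Since $K$ has order at most two, $d^2$ is a quadratic polynomial. Most of the work is in making sense of the eikonal equation without a smooth structure.

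\begin{corollary}\label{c:wass}
Let $\M\subset\W$ be convex and fix $\ell>0$. Then $\exp(-W_2^2/\ell^2)$ is positive definite on $\M$ if and only if $\M$ is compatible. In that case it equals the kernel \eqref{eq:lot} with $F(t)=e^{-t^2/\ell^2}$, for every absolutely continuous reference $\bar\mu\in\M$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{t:one} and Proposition \ref{p:comp}.
\end{proof}

\begin{corollary}\label{c:riem}
Let $d$ be the distance of a connected Riemannian manifold. If $\exp(-d^2/\ell^2)$ is positive definite on an open set $U$ for one $\ell>0$, then the curvature vanishes on $U$. If the manifold is complete and $U$ is the whole manifold, then it is a Euclidean space.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem \ref{t:one} to small geodesically convex balls. For the second, apply it to the manifold. Geodesics extend indefinitely and their images are locally straight, so the convex image is an affine subspace.
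\end{proof}

\section{General radial kernels on distributions}\label{s:gen}

\subsection{Compact parametric families}

Theorem \ref{t:one} does not extend as it stands to rougher kernels. The following consequence of standard pseudodifferential calculus shows that some assumption on the size of the family is needed.

\begin{proposition}\label{p:mat}
Let $(\mu_\theta)_{\theta\in U}$ be indexed by an open set $U\subset\R^q$. Assume that $W_2^2(\mu_\theta,\mu_{\theta'})$ is $C^\infty$ on $U\times U$, and is bounded below by a positive multiple of $|\theta-\theta'|^2$ on each compact subset. Let $F$ be a Mat\'ern function and let $\Theta\subset U$ be compact. Then $F(W_2/\ell)$ is positive definite on $\{\mu_\theta:\theta\in\Theta\}$ for all sufficiently small $\ell$.
\end{proposition}

This applies to compact sets of nondegenerate Gaussian distributions. We now show that such kernels disappear when a non-Hilbertian family contains all locations and scales, when covariance matrices may degenerate, or when the family is a nonparametric neighbourhood. From now on, $p\geq2$.

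\subsection{Characterization for location-scale families}

For $X\sim\mu$, let $\mu^{z,r}$ be the law of $z+rX$. A nonempty set $\M\subset\W$ is a \emph{location-scale family} if $\mu^{z,r}\in\M$ for all $\mu\in\M$, $z\in\R^p$ and $r>0$. It may contain any number of different shapes.

\begin{theorem}\label{t:ls}
For a location-scale family $\M$, the following statements are equivalent.
\begin{enumerate}
\item Some nonconstant radial kernel $F(W_2)$ is positive definite on $\M$.
\item There is a nonconstant continuous map $\Phi$ from $\M$ to a Hilbert space such that
\[
W_2(\mu,\nu)<W_2(\mu,\nu')\quad\Longrightarrow\quad\|\Phi(\mu)-\Phi(\nu)\|\leq\|\Phi(\mu)-\Phi(\nu')\|.
\]
\item $(\M,W_2)$ is Hilbertian.
\end{enumerate}
If $\M$ is convex, they are also equivalent to compatibility, and then $F(W_2)$ equals \eqref{eq:lot} for every absolutely continuous $\bar\mu\in\M$.
\end{theorem}

The second statement concerns all kernels, radial or not. On a location-scale family that is not Hilbertian, every nonconstant continuous feature map reverses the order of two neighbours of some input.

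\begin{remark}
The proof averages the kernel over translations, which makes it smoother at the origin. For Euclidean covariances this is the \emph{mont\'ee} of \citet{Ma}. A related use of Euclidean summands appears in the theory of normed spaces \citep{KZ}.
\end{remark}

\subsection{Gaussian distributions and other scatter families}

The next result needs no translations. It also shows that the defect cannot be repaired by adding a kernel of finite rank.

\begin{theorem}\label{t:gauss}
Let $X$ be a centred random vector in $\R^p$ with $0<\E|X|^2<\infty$. Let $\mathcal S$ be the set of laws of $AX$, for invertible matrices $A$. For every nonconstant continuous $F$ and every $N$, there are $\mu_1,\dots,\mu_n\in\mathcal S$ such that the matrix $[F(W_2(\mu_i,\mu_j))]_{i,j}$ has at least $N$ negative eigenvalues.
\end{theorem}

The theorem covers centred Gaussian and elliptical distributions. It applies to any family containing such a set $\mathcal S$, for instance the empirical measures with a fixed number of atoms, at least two. Taking $F(t)=-t^\beta$ shows that $W_2^\beta$ is not conditionally negative definite on $\mathcal S$ for any $\beta>0$. Thus there is no fractional Brownian field indexed by bivariate Gaussian distributions. For Gaussian inputs, positive definiteness of the square exponential kernel is asserted in \citet[Appendix C]{Han}. By Theorem \ref{t:gauss}, it fails at every length scale.

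The obstruction is a corner of the distance at pairs joined by two geodesics. \citet{Ve} proved a related nonexistence result for fractional Brownian fields on cylinders.

\subsection{Smooth densities}

The two previous results rely on distributions that are nearly singular. Our last theorem shows that smoothness of the inputs does not help. Let $\rho\in\W$ have a positive $C^\infty$ density on some open ball $B$. Nothing is assumed outside $B$. For $m\in\mathbb N$ and $\varepsilon>0$, let
\[
\mathcal U=\big\{\mu\in\W:\ \mu=\rho+h\,dx,\ \ h\in C_c^\infty(B),\ \ \|h\|_{C^m}<\varepsilon\big\}.
\]

\begin{theorem}\label{t:smooth}
For all such $\rho$, $m$ and $\varepsilon$, every radial kernel $F(W_2)$ that is positive definite on $\mathcal U$ is constant on $\mathcal U\times\mathcal U$.
\end{theorem}

This cannot be deduced from a lower bound on distortion. If $\rho$ is uniform on a cube containing $B$, then $W_2$ is within a factor $1+O(\varepsilon)$ of a Hilbert norm on $\mathcal U$ \citep{Pe}. By Proposition \ref{p:mat}, it cannot be deduced from one compact regular parametric subfamily either.

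The proof uses the mechanism behind the curvature formula of \citet{O}. Composing the optimal maps around a small triangle of distributions moves points slightly. A sufficiently localized perturbation therefore comes back orthogonal to itself, however small the triangle is. A radial covariance would force the corresponding derivatives of the process to stay almost equal along the way.

\subsection{Consequences for covariance matrices}

\begin{corollary}\label{c:eig}
Let $\mu_1,\mu_2,\dots$ be i.i.d.\ random elements of $\W$. Let $\lambda_{1,n}\leq\lambda_{2,n}\leq\cdots$ be the eigenvalues of $[F(W_2(\mu_i,\mu_j))]_{i,j\leq n}$, with $F$ continuous. If the support of the input law contains a family on which $F(W_2)$ is not positive definite, then $\limsup_n\lambda_{1,n}/n<0$ almost surely. If the support contains $\mathcal S$ and $F$ is not constant, the same holds for $\lambda_{N,n}$, for every $N$.
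\end{corollary}

\begin{proof}
Take distinct points $\nu_1,\dots,\nu_k$ of the support whose kernel matrix is negative definite on a subspace $L\subset\R^k$ of dimension $N$. Take small disjoint neighbourhoods $U_a$ of these points, and let $n_a$ be the number of inputs in $U_a$. For $c\in L$, put $x_i=c_a/n_a$ if $\mu_i\in U_a$, and $x_i=0$ for the other inputs. By continuity, the quadratic form at $x$ is at most $-\kappa|c|^2\leq-\kappa|x|^2\min_an_a$, for a fixed $\kappa>0$. The min-max principle and the law of large numbers conclude the proof.
\end{proof}

In particular, no fixed nugget makes these matrices valid covariance matrices for large $n$.

\section{Conclusion and Future Directions}\label{s:conc}

We have shown that the square exponential kernel of the Wasserstein distance is valid on a convex family only when the embedding by transport maps is exact. On convex location-scale families, the same holds for every nonconstant continuous function of the distance. On Gaussian distributions and on neighbourhoods of smooth densities, no such function gives a covariance. For these inputs, a change of metric such as \eqref{eq:lot} is unavoidable.

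We have not classified all pairs of a convex family and a function $F$, and Proposition \ref{p:mat} shows that such a classification must include curved examples. It would be useful to compute the largest admissible Mat\'ern range for Gaussian inputs with prescribed bounds on their covariance matrices. Our proof of Theorem \ref{t:smooth} uses compactly supported perturbations, so it does not cover classes of analytic densities.

\begin{thebibliography}{99}\small

\bibitem[Andoni et~al.(2018)]{ANN} A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51, 2018.

\bibitem[Bachoc et~al.(2018)]{BGLV} F. Bachoc, F. Gamboa, J.-M. Loubes and N. Venet. A Gaussian process regression model for distribution inputs. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem[Bachoc et~al.(2020)]{BSGLS} F. Bachoc, A. Suvorikova, D. Ginsbourger, J.-M. Loubes and V. Spokoiny. Gaussian processes with multidimensional distribution inputs via optimal transport and Hilbertian embedding. \emph{Electron. J. Stat.}, 14, 2020. arXiv:1805.00753.

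\bibitem[Boissard et~al.(2015)]{BLL} E. Boissard, T. Le Gouic and J.-M. Loubes. Distribution's template estimate with Wasserstein metrics. \emph{Bernoulli}, 21, 2015.

\bibitem[Da Costa et~al.(2023a)]{DMO} N. Da Costa, C. Mostajeran and J.-P. Ortega. The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623, 2023.

\bibitem[Da Costa et~al.(2023b)]{DMOS} N. Da Costa, C. Mostajeran, J.-P. Ortega and S. Said. Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. Preprint, 2023.

\bibitem[Feragen and Hauberg(2016)]{FH} A. Feragen and S. Hauberg. Open problem: kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? \emph{COLT}, 2016.

\bibitem[Feragen et~al.(2015)]{FLH} A. Feragen, F. Lauze and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. \emph{CVPR}, 2015.

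\bibitem[Figalli(2017)]{Fi} A. Figalli. \emph{The Monge--Amp\`ere Equation and Its Applications}. EMS, 2017.

\bibitem[Gigli(2011)]{Gi} N. Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54, 2011.

\bibitem[Han et~al.(2021)]{Han} A. Han, B. Mishra, P. Jawanpuria and J. Gao. On Riemannian optimization over positive definite matrices with the Bures--Wasserstein geometry. arXiv:2106.00286, 2021.

\bibitem[Kalton and Zymonopoulou(2011)]{KZ} N. Kalton and M. Zymonopoulou. Positive definite distributions and normed spaces. \emph{Adv. Math.}, 227, 2011.

\bibitem[Letrouit and M\'erigot(2026)]{LM} C. Letrouit and Q. M\'erigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.

\bibitem[Li(2023)]{Li} S. Li. Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558, 2023.

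\bibitem[Matheron(1965)]{Ma} G. Matheron. \emph{Les variables r\'egionalis\'ees et leur estimation}. Masson, 1965.

\bibitem[Otto(2001)]{O} F. Otto. The geometry of dissipative evolution equations: the porous medium equation. \emph{Comm. Partial Differential Equations}, 26, 2001.

\bibitem[Panaretos and Zemel(2019)]{PZ} V. Panaretos and Y. Zemel. Statistical aspects of Wasserstein distances. \emph{Annu. Rev. Stat. Appl.}, 6, 2019.

\bibitem[Peyr\'e and Cuturi(2019)]{PC} G. Peyr\'e and M. Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.}, 11, 2019.

\bibitem[Peyre(2018)]{Pe} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24, 2018.

\bibitem[Rudin(1970)]{Ru} W. Rudin. An extension theorem for positive-definite functions. \emph{Duke Math. J.}, 37, 1970.

\bibitem[Schoenberg(1938a)]{Sa} I. J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.

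\bibitem[Schoenberg(1938b)]{Sb} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39, 1938.

\bibitem[Venet(2019)]{Ve} N. Venet. Nonexistence of fractional Brownian fields indexed by cylinders. \emph{Electron. J. Probab.}, 24, 2019.

\bibitem[Villani(2009)]{V} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[von Neumann and Schoenberg(1941)]{NS} J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.}, 50, 1941.

\bibitem[Zworski(2012)]{Z} M. Zworski. \emph{Semiclassical Analysis}. AMS, 2012.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection*{Proof of Theorem \ref{t:one}}

The implications $3\Rightarrow2\Rightarrow1$ are classical. Assume 1. After rescaling $d$, the kernel $K=e^{-d^2/2}$ has a feature map $\Phi:E\to H$. Note that $\|\Phi(x)\|=1$ and $\|\Phi(x)-\Phi(y)\|\leq d(x,y)$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to the complexification of $H$.

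\medskip\noindent\emph{Step 1: geodesics give entire curves.}
Let $\gamma:[0,L]\to E$ be a geodesic and put $\Phi_\gamma=\Phi\circ\gamma$. The vectors
\[
c(t)=e^{-t^2/2}\big(t^n/\sqrt{n!}\big)_{n\geq0},\qquad t\in[0,L],
\]
span a dense subspace of $\ell^2(\mathbb N)$ and satisfy $\langle c(s),c(t)\rangle=e^{-(s-t)^2/2}$. So $\Phi_\gamma$ is the image of $c$ under a linear isometry. It therefore extends to an entire function with
\begin{equation}\label{eq:growth}
\|\Phi_\gamma(t)\|\leq e^{|t|^2},\qquad t\in\mathbb C.
\end{equation}
For real $t$, differentiating $e^{-(s-t)^2/2}$ gives
\[
\|\Phi_\gamma'\|=1,\qquad\langle\Phi_\gamma',\Phi_\gamma\rangle=0,\qquad\|\Phi_\gamma''\|=\sqrt3,\qquad\langle\Phi_\gamma'',\Phi_\gamma\rangle=-1.
\]
We write $\dot\gamma=\Phi_\gamma'(0)$. Whenever $d(\gamma(t),x)\leq1/4$, we get
\begin{equation}\label{eq:concave}
\frac{d^2}{dt^2}K(\gamma(t),x)=-1+\langle\Phi_\gamma''(t),\Phi(x)-\Phi_\gamma(t)\rangle\leq-\frac12.
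\end{equation}

\medskip\noindent\emph{Step 2: short geodesics are stable.}
Let $d(x,y)=t\leq1/20$, let $0<a<t$ and let $0<s\leq1/20$. Suppose that $m_1$ and $m_2$ both lie within $a+s$ of $y$ and within $t-a+s$ of $x$. We claim that
\begin{equation}\label{eq:stable}
d(m_1,m_2)\leq4\sqrt s.
\end{equation}
Put $\delta=d(m_1,m_2)\leq1/5$. A geodesic from $m_1$ to $m_2$ stays within $1/5$ of $x$ and of $y$. Let $m$ be its midpoint. By \eqref{eq:concave}, and since $r\mapsto e^{-r^2/2}$ is decreasing and $1$-Lipschitz,
\[
K(m,y)\geq e^{-a^2/2}-s+\delta^2/16,\qquad K(m,x)\geq e^{-(t-a)^2/2}-s+\delta^2/16.
\]
If $\delta^2>16s$, then $d(m,y)<a$ and $d(m,x)<t-a$. This contradicts the triangle inequality.

\medskip\noindent\emph{Step 3: a first variation formula.}
Let $\sigma$ and $\tau$ be geodesics starting at the same point $y$. We claim that
\begin{equation}\label{eq:fv}
\langle\dot\sigma,\Phi_\tau(t)\rangle=t\,e^{-t^2/2}\langle\dot\sigma,\dot\tau\rangle.
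\end{equation}
For $t>0$ in the domain of $\tau$, differentiating $K(\sigma(s),\tau(t))$ at $s=0$ gives
\[
\frac{\langle\dot\sigma,\Phi_\tau(t)\rangle}{t\,e^{-t^2/2}}=\lim_{s\downarrow0}\frac{t-d(\sigma(s),\tau(t))}{s}.
\]
The right side is nondecreasing in $t$, by the triangle inequality. The left side tends to $\langle\dot\sigma,\dot\tau\rangle$ as $t\downarrow0$, since $\langle\dot\sigma,\Phi(y)\rangle=0$. Thus \eqref{eq:fv} holds with $\geq$ in place of equality, for every pair of geodesics with a common origin.

Now fix $0<t\leq1/20$ in the domain of $\tau$, and put $x=\tau(t)$. For small $s>0$, choose a geodesic $\tau_s$ from $\sigma(s)$ to $x$, of length $t_s$. The two parts of $\sigma$ that start at $\sigma(s)$ have initial vectors $\pm\Phi_\sigma'(s)$. Applying the inequality to both gives
\begin{equation}\label{eq:interior}
\langle\Phi_\sigma'(s),\Phi(x)\rangle=t_se^{-t_s^2/2}\langle\Phi_\sigma'(s),\dot\tau_s\rangle.
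\end{equation}
We have $|t_s-t|\leq s$. So for fixed $a\in(0,t)$ and small $s$, the points $\tau_s(a)$ and $\tau(a)$ satisfy the assumptions of Step 2. Taylor's formula and \eqref{eq:stable} yield
\[
\|\dot\tau_s-\dot\tau\|\leq\frac{4\sqrt s+s}{a}+\sqrt3\,a.
\]
Letting $s\to0$ and then $a\to0$ shows that $\dot\tau_s\to\dot\tau$. Passing to the limit in \eqref{eq:interior} proves \eqref{eq:fv} for small $t$. Both sides are entire, so it holds for all $t$.

\medskip\noindent\emph{Step 4: squared distances are quadratic along geodesics.}
Fix $y\in E$. Let $P$ be the orthogonal projection onto the closed span of the vectors $\dot\sigma$, for all geodesics $\sigma$ starting at $y$. If $\tau$ joins $y$ to $x$, then \eqref{eq:fv} says that $P\Phi(x)=d(x,y)K(x,y)\dot\tau$. Also $P\Phi(y)=0$. This gives the eikonal equation
\begin{equation}\label{eq:eik}
\langle P\Phi(x),P\Phi(x)\rangle=d(x,y)^2K(x,y)^2,\qquad x\in E.
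\end{equation}
Let $\gamma:[0,L]\to E$ be any geodesic. The functions
\[
k(t)=\langle\Phi_\gamma(t),\Phi(y)\rangle,\qquad q(t)=\langle P\Phi_\gamma(t),P\Phi_\gamma(t)\rangle
\]
are entire, so $D=q/k^2$ is meromorphic. By \eqref{eq:eik}, $D(t)=d(\gamma(t),y)^2$ on $[0,L]$. The identity $k=e^{-D/2}$ therefore holds on $[0,L]$, and hence on the complement of the poles of $D$. At a pole, $e^{-D/2}$ would have an essential singularity, whereas $k$ is entire. So $D$ is entire.

By \eqref{eq:growth}, $\operatorname{Re}D(t)=-2\log|k(t)|\geq-2|t|^2$. The Borel--Carath\'eodory inequality shows that $D$ is a polynomial of degree at most two.

\medskip\noindent\emph{Step 5: the embedding.}
Fix $o\in E$ and two geodesics $\sigma,\tau$ starting at $o$. By Step 4, $D(s,t)=d(\sigma(s),\tau(t))^2$ has degree at most two in each variable separately. By Lagrange interpolation it is a polynomial in $(s,t)$. The identity
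\[
e^{-D(s,t)/2}=\langle\Phi_\sigma(s),\Phi_\tau(t)\rangle
\]
extends to $\mathbb C^2$ and gives $\operatorname{Re}D\geq-2(|s|^2+|t|^2)$. Restricting to complex lines through the origin, we see that $D$ has total degree at most two.

Since $D(s,0)=s^2$ and $D(0,t)=t^2$, we have $D=s^2+t^2-2cst$ for a constant $c$. The mixed derivative of the identity at the origin gives $c=\langle\dot\sigma,\dot\tau\rangle$. Thus
\[
d(\sigma(s),\tau(t))=\|s\dot\sigma-t\dot\tau\|.
\]
For each $x\neq o$, choose a geodesic $\tau_x$ from $o$ to $x$. The map $x\mapsto d(o,x)\dot\tau_x$, with $o\mapsto0$, is an isometric embedding in $H$. It sends geodesics to segments, so its image is convex. \qed

\subsection*{Proof of Proposition \ref{p:mat}}

Put $v=\theta-\theta'$. Near $\Theta\times\Theta$ we can write $W_2^2(\mu_\theta,\mu_{\theta'})=v^\top G(\theta,\theta')v$, with $G$ a smooth positive definite matrix. Near the diagonal this is Taylor's formula. Away from it we use a multiple of the identity, and we glue by a partition of unity. We may take $G$ symmetric in $(\theta,\theta')$, defined on $\R^{2q}$, and equal to $I$ outside a compact set.

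Let $\nu$ be the Mat\'ern smoothness and put $s=\nu+q/2$. For a constant $c>0$,
\[
F\big(\sqrt{v^\top Gv}/\ell\big)=c\int_{\R^q}e^{iv\cdot\xi/\ell}a(\theta,\theta',\xi)\,d\xi,\qquad a=(\det G)^{-1/2}(1+\xi^\top G^{-1}\xi)^{-s}.
\]
Up to a positive factor, this is the kernel of a symmetric semiclassical pseudodifferential operator $A$ of order $-2s$, with small parameter $\ell$. Its principal symbol $a(\theta,\theta,\xi)$ is positive and elliptic.

Let $Q$ be the quantization of the square root of this symbol. We use the calculus of Kohn--Nirenberg symbols \citep[Chapters 4 and 9]{Z}. For small $\ell$, it shows that $Q$ is invertible from the semiclassical Sobolev space $H_\ell^{-s}$ onto $L^2$, with a uniformly bounded inverse. It also shows that $A-Q^*Q$ has norm $O(\ell)$ from $H_\ell^{-s}$ to $H_\ell^s$. Hence $\langle Af,f\rangle\geq(1-C\ell)\|Qf\|^2\geq0$ for small $\ell$. The kernel of $A$ is continuous, so it is positive definite. \qed

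\subsection*{Proof of Theorem \ref{t:ls}}

Here and below we write $\phi(u)=F(\sqrt u)$. The implication $3\Rightarrow2$ is clear, and the last assertion follows from Proposition \ref{p:comp}. For centred $\mu$ and $\nu$ we have
\begin{equation}\label{eq:split}
W_2^2(\mu^{z,r},\nu^{z',r})=|z-z'|^2+r^2W_2^2(\mu,\nu).
\end{equation}

\medskip\noindent$1\Rightarrow3$.
All distances occur in $\M$, so $|\phi|\leq\phi(0)$. Let $Z,Z'$ be independent $\mathcal N(0,I_2/4)$ vectors in a fixed plane of $\R^p$. Then $|Z-Z'|^2$ has the standard exponential law. Put
\[
G(u)=\E\,\phi(u+|Z-Z'|^2)=e^u\int_u^\infty\phi(s)e^{-s}ds.
\]
This function is $C^1$ on $[0,\infty)$. Since $\phi$ is not constant,
\[
G'(0)=\int_0^\infty(\phi(s)-\phi(0))e^{-s}ds<0.
\]
Let $\Phi$ be a feature map of $F(W_2)$, and let $\mu_1,\dots,\mu_n\in\M$ be centred. By \eqref{eq:split}, $[G(r^2W_2^2(\mu_i,\mu_j))]_{i,j}$ is the Gram matrix of the vectors $\E\,\Phi(\mu_i^{Z,r})$. If $\sum_ic_i=0$, it follows that
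\[
0\leq\sum_{i,j}c_ic_j\frac{G(r^2W_2^2(\mu_i,\mu_j))-G(0)}{r^2}\ \xrightarrow[r\to0]{}\ G'(0)\sum_{i,j}c_ic_jW_2^2(\mu_i,\mu_j).
\]
So the centred elements of $\M$ form a Hilbertian space. By \eqref{eq:split}, so does $\M$.

\medskip\noindent$2\Rightarrow1$.
An arbitrarily small translation of $\nu'$ can strictly increase its distance to $\mu$. By continuity, the implication in statement 2 therefore also holds when the two Wasserstein distances are equal. Hence
\[
\|\Phi(\mu)-\Phi(\nu)\|=f_\mu(W_2(\mu,\nu))
\]
for a function $f_\mu$ on $[0,\infty)$. Considering translates of $\mu$ shows that $f_\mu$ is continuous.

Fix $r>0$. By symmetry, $f_\mu(r)=f_\nu(r)$ whenever $W_2(\mu,\nu)=r$. Since $p\geq2$, every vector is a finite sum of vectors of length $r$. So $f_\mu(r)$ is unchanged when $\mu$ is translated. If $W_2(\mu,\nu)\leq r$, some translate of $\nu$ is at distance exactly $r$ from $\mu$, so again $f_\mu(r)=f_\nu(r)$. By shrinking both towards $\delta_0$, any two elements of $\M$ can be joined by a finite chain with steps at most $r$.

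Thus $f_\mu=f$ does not depend on $\mu$. The function $F=e^{-f^2}$ satisfies statement 1. \qed

\subsection*{Proof of Theorem \ref{t:gauss}}

Suppose that all kernel matrices on $\mathcal S$ have fewer than $N$ negative eigenvalues. We show that $F$ is constant. The bound is preserved under limits and under the operations $M\mapsto L^\top ML$. It therefore holds on the closure of $\mathcal S$, and for kernels obtained by averaging as below.

\medskip\noindent\emph{Step 1: reduction to the circle.}
Choose a linear functional $\xi$ of $X$ with variance one. Let $e_\alpha=(\cos\alpha,\sin\alpha,0,\dots,0)$. The laws $\mu_{r,\alpha}$ of $r\xi e_\alpha$, $r>0$, lie in the closure of $\mathcal S$. Over all couplings of two copies of $\xi$, the largest covariance is $1$ and the smallest is $-b$, for some $b\in(0,1]$. Hence
\[
W_2^2(\mu_{r,\alpha},\mu_{s,\beta})=r^2+s^2-2rs\,m(\alpha-\beta),\qquad m(\theta)=\max(\cos\theta,-b\cos\theta).
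\]
For $w\in C_c^\infty(0,\infty)$, put
\[
H(c)=\iint\phi(r^2+s^2-2rsc)\,w(r)w(s)\,dr\,ds,\qquad k(\theta)=H(m(\theta)).
\]
The kernel $k(\alpha-\beta)$ satisfies the bound on negative eigenvalues. So the even continuous function $k$ has finitely many negative Fourier coefficients. Up to an even trigonometric polynomial, it is a positive definite function $k_0$. The Fourier series of $k_0$ gives
\[
|k_0(\theta+h)+k_0(\theta-h)-2k_0(\theta)|\leq2(k_0(0)-k_0(h)).
\]
Taking $\theta=\pi/2$ and letting $h\downarrow0$, we obtain
\begin{equation}\label{eq:corner}
|H(b\sin h)+H(\sin h)-2H(0)|\leq2|H(1)-H(\cos h)|+O(h^2).
\end{equation}

\medskip\noindent\emph{Step 2: the right side of \eqref{eq:corner} is $o(h)$.}
Use the coordinates $u=r-s$ and $v=\sqrt{rs}$. The measure $w(r)w(s)\,dr\,ds$ has a density $\omega(u,v)$ that is smooth, compactly supported and even in $u$. Put $a=2v\sin(h/2)$, so that $r^2+s^2-2rs\cos h=u^2+a^2$. Substituting $y=\sqrt{u^2+a^2}$ gives
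\[
H(\cos h)-H(1)=2\int_0^\infty\!\!\int_0^\infty F(y)\Big[\mathbf 1_{y>a}\frac{y\,\omega(\sqrt{y^2-a^2},v)}{\sqrt{y^2-a^2}}-\omega(y,v)\Big]dy\,dv.
\]
The bracket has $L^1$ norm $O(h)$, because
\[
\int_a^\infty\Big(\frac{y}{\sqrt{y^2-a^2}}-1\Big)dy=a\qquad\text{and}\qquad0\leq y-\sqrt{y^2-a^2}\leq a\quad(y>a).
\]
Thus $|H(\cos h)-H(1)|\leq Ch\sup_{[0,R]}|F|$, where $C$ and $R$ depend only on $w$. The difference is linear in $\phi$, and it is $O(h^2)$ when $\phi$ is a polynomial. By the Weierstrass theorem, it is $o(h)$ for every continuous $\phi$.

\medskip\noindent\emph{Step 3: conclusion.}
Define $H_{w_1,w_2}$ like $H$, with weight $w_1(r)w_2(s)$. It is symmetric and bilinear in $(w_1,w_2)$. For small $|c|$ we have $r-sc>0$ on the support of the weight, and
\[
H_{w_1,w_2}'(c)=\iint\phi(r^2+s^2-2rsc)\,\partial_r\Big[\frac{rs\,w_1(r)}{r-sc}\Big]w_2(s)\,dr\,ds.
\]
For smooth $\phi$ this is an integration by parts. The general case, including differentiability, follows by uniform approximation.

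The left side of \eqref{eq:corner} is therefore $(1+b)|H'(0)|h+o(h)$. By Step 2, $H'(0)=0$ for every $w$. Polarization gives
\[
\iint\phi(r^2+s^2)\,w_1'(r)\,s\,w_2(s)\,dr\,ds=0
\]
for all $w_1,w_2\in C_c^\infty(0,\infty)$. So for each $s>0$, $\phi(r^2+s^2)$ does not depend on $r>0$. Hence $F$ is constant. \qed

\subsection*{Proof of Theorem \ref{t:smooth}}

It suffices to show that $F$ is constant near $0$. A feature map is then locally constant on $\mathcal U$, and $\mathcal U$ is connected because it is stable under mixtures.

Choose open balls $B_0,B_1$ with disjoint closures contained in $B$, and take the centre of $B_0$ as the origin. We write $\rho(x)$ for the density of $\rho$ on $B$. All distributions below are images of $\rho$ under diffeomorphisms that equal the identity outside $B_0\cup B_1$. They belong to $\mathcal U$ once these maps are close enough to the identity in $C^{m+1}$.

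\medskip\noindent\emph{Step 1: a flat family and the regularity of $F$.}
Choose $h_1,\dots,h_5\in C_c^\infty(B_1)$, radial about the centre of $B_1$, whose gradients are orthonormal in $L^2(\rho)$. For $z\in\R^5$ put $R_z=\id+\sum_lz_l\nabla h_l$. If $|z|,|z'|<r_0$ with $r_0$ small, then $R_{z'}\circ R_z^{-1}$ is an increasing radial diffeomorphism. Its Jacobian is symmetric and positive definite, so
\[
W_2\big((R_z)_\sharp\rho,(R_{z'})_\sharp\rho\big)=|z-z'|.
\]
By \citet{Ru}, a continuous radial positive definite function on a Euclidean ball extends to one on the whole space. The representation of \citet{Sb} in dimension five then gives a finite measure $\lambda\geq0$ with
\[
F(r)=\int_{[0,\infty)}\Omega(ru)\,\lambda(du)\quad(r<r_0),\qquad\Omega(s)=\frac{3(\sin s-s\cos s)}{s^3}.
\]
The functions $s\Omega'(s)$ and $s^2\Omega''(s)$ are bounded. Hence
\begin{equation}\label{eq:reg}
\phi\in C^2(0,r_0^2),\qquad|\phi'(u)|\leq C/u.
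\end{equation}
Fix a small $r_1<r_0/4$ and a continuous function $w$ supported in $\{|z|\leq r_1\}$. Since $|z|^{-2}$ is locally integrable in $\R^5$, we can define
\[
\Gamma=\iint\phi'(|z-z'|^2)\,w(z)w(z')\,dz\,dz'.
\]
We will prove that $\Gamma=0$. As $w$ is arbitrary, polarization then gives $\phi'=0$ on $(0,r_1^2)$, which proves the theorem. From now on $|z|,|z'|\leq r_1$. Constants $c$ and $C$ do not depend on $z,z'$ or on the parameters $\delta,\eta,s,t$ below.

\medskip\noindent\emph{Step 2: a small triangle.}
Let $A_1=0$, and let $A_2,A_3$ be symmetric matrices that do not commute. This is where $p\geq2$ is used. Let $\chi\in C_c^\infty(B_0)$ equal $1$ on $\frac12B_0$. For small $\delta>0$, put
\[
S_i=\id+\delta\,\nabla\big(\tfrac12\chi(x)\,x^\top A_ix\big),\qquad\mu_{i,z}=(S_i\circ R_z)_\sharp\rho,\qquad D_{ij}=W_2^2(\mu_{i,z},\mu_{j,z'}).
\]
By the triangle inequality, $D_{ij}\to|z-z'|^2$ uniformly as $\delta\to0$.

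We also have $D_{ij}\geq c|z-z'|^2$. Indeed, $f=\sum_l(z_l'-z_l)h_l$ is $C|z-z'|$-Lipschitz and $R_{z'}-R_z=\nabla f$. So for small $r_1$,
\[
\int f\,d(\mu_{j,z'}-\mu_{i,z})=\int(f\circ R_{z'}-f\circ R_z)\,d\rho\geq\tfrac12|z-z'|^2.
\]
By \eqref{eq:reg} and dominated convergence,
\begin{equation}\label{eq:gamma}
\iint|\phi'(D_{ij})\,w(z)w(z')|\,dz\,dz'\leq C,\qquad\iint\phi'(D_{ij})\,w(z)w(z')\,dz\,dz'\xrightarrow[\delta\to0]{}\Gamma.
\end{equation}
For fixed $\delta$ and $i\neq j$, the restrictions of $\mu_{i,z}$ and $\mu_{j,z'}$ to $B_0$ differ, by uniqueness of optimal maps. So $D_{ij}$ stays in a compact subset of $(0,r_0^2)$.

\medskip\noindent\emph{Step 3: the optimal maps near the origin.}
Let $i<j$, and let $\varphi$ be a convex potential from $\mu_{i,z}$ to $\mu_{j,z'}$. We claim that there is a fixed ball $B'\subset\frac14B_0$, centred at $0$, on which $T=\nabla\varphi$ is smooth for small $\delta$. Moreover its derivatives of each order are uniformly bounded there, and
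\begin{equation}\label{eq:close}
\|T-\id\|_{C^1(B')}\leq e(\delta),\qquad e(\delta)\xrightarrow[\delta\to0]{}0,
\end{equation}
uniformly in $z,z'$. For $i=1$ this is clear, because the optimal map is $S_j\circ R_{z'}\circ R_z^{-1}$.

For $(i,j)=(2,3)$, note that $\varphi$ and its conjugate $\varphi^*$ are finite on $B_0$, since both marginals have positive densities there. Take any sequence with $\delta\to0$ along which $z$ and $z'$ converge. The optimal couplings converge to the unique optimal coupling at $\delta=0$, which is the identity on $B_0$. So each point $(a,a)$ with $a\in B_0$ is a limit of points of the graphs of $\partial\varphi$. Apply monotonicity of $\partial\varphi$ at the points $a=x\pm re_l$, where $(e_l)$ is the canonical basis and $r$ is arbitrarily small. This shows that $\sup_{y\in\partial\varphi(x)}|y-x|\to0$ locally uniformly on $B_0$.

In particular, $\partial\varphi(\frac12B_0)\subset B_0$ for small $\delta$. Since $\varphi^*$ is differentiable almost everywhere in $B_0$, we have $\mu_{3,z'}(\partial\varphi(A))=\mu_{2,z}(A)$ for Borel sets $A\subset\frac12B_0$. Thus $\varphi$ is an Alexandrov solution of
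\[
\det\nabla^2\varphi=f_2/(f_3\circ\nabla\varphi)\qquad\text{in }\tfrac12B_0.
\]
Here $f_2,f_3$ are the two densities on $B_0$, which are smooth and bounded below, uniformly in $\delta$. Up to a constant, $\varphi$ converges uniformly to $|x|^2/2$ on $\frac12B_0$. It therefore has sublevel sets that are compactly contained in $\frac12B_0$ and lie between fixed concentric balls.

We now use Caffarelli's interior estimates \citep[Chapter 4]{Fi}. On such a sublevel set, a solution whose right side lies between two positive constants is strictly convex and satisfies interior $C^{1,\beta}$ bounds, for some $\beta>0$. If the right side is also $C^\alpha$, the solution satisfies interior $C^{2,\alpha}$ bounds. The first estimate makes our right side H\"older continuous, so the second applies on a smaller sublevel set. Schauder estimates then bound all higher derivatives on a fixed ball. These bounds and the uniform convergence give \eqref{eq:close}.

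The map $T$ on $B'$ is determined by the two marginals. The uniform bounds and the stability of optimal couplings show that it depends continuously on $(z,z')$.

\medskip\noindent\emph{Step 4: a localized perturbation.}
Fix a small $\delta$, and write $T_{23}$ for the map of Step 3 when $(i,j)=(2,3)$. On $B'$ we have $S_i=I+\delta A_i$. For each $(z,z')$, the set
\[
\{x\in\tfrac12B':\ T_{23}(S_2x)=S_3x\}
\]
has Lebesgue measure zero. Indeed, at a density point the symmetric matrix $\nabla T_{23}(S_2x)$ would equal $(I+\delta A_3)(I+\delta A_2)^{-1}$, which is not symmetric. By Fubini's theorem, we can choose $x_1\in\frac12B'$ such that, with $x_i=S_ix_1$,
\begin{equation}\label{eq:hol}
T_{23}(x_2)\neq x_3\qquad\text{for almost every }(z,z').
\end{equation}
Let $b\in C_c^\infty(\R^p)$ be radial with $\int|\nabla b|^2=1$. For small $\eta>0$, put
\[
b_i(x)=\rho(x_1)^{-1/2}\eta^{1-p/2}\,b\Big(\frac{x-x_i}{\eta}\Big),\qquad v_i=\nabla b_i,\qquad\mu_{i,z}^t=(\id+tv_i)_\sharp\mu_{i,z}.
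\]
For fixed $\eta$, these distributions lie in $\mathcal U$ when $|t|$ is small.

Let $(X,Y)$ be an optimal coupling of $(\mu_{i,z},\mu_{j,z'})$, and put $J_{ij}=\E[v_i(X)\cdot v_j(Y)]$. The numbers $J_{ii}$, $J_{12}$ and $J_{13}$ do not depend on $(z,z')$. A change of variables shows that, as $\eta\to0$,
\begin{equation}\label{eq:J1}
J_{ii}\to\det(I+\delta A_i)^{-1},\qquad J_{1j}\to\int\nabla b(y)\cdot\nabla b\big((I+\delta A_j)y\big)\,dy.
\end{equation}
Both limits are $1+O(\delta)$. By the Cauchy--Schwarz inequality, $|J_{23}|\leq2$ for small $\delta$ and $\eta$. By \eqref{eq:hol} and the continuity of $T_{23}$, for almost every $(z,z')$,
\begin{equation}\label{eq:J2}
J_{23}=0\qquad\text{for all sufficiently small }\eta.
\end{equation}

\medskip\noindent\emph{Step 5: second order expansion of the distance.}
Fix $\delta$ and $\eta$, and put $D(s,t)=W_2^2(\mu_{i,z}^s,\mu_{j,z'}^t)$. If $i=j$, the optimal map consists of two radial maps acting on disjoint balls, and
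\begin{equation}\label{eq:diag}
D(s,t)=|z-z'|^2+(s-t)^2J_{ii}.
\end{equation}
If $i<j$, put $X'=X+sv_i(X)$ and $Y'=Y+tv_j(Y)$, and let $Q(s,t)=\E|X'-Y'|^2$. We claim that
\begin{equation}\label{eq:gap}
0\leq Q(s,t)-D(s,t)\leq\big(Ce(\delta)^2+o(1)\big)(s^2+t^2)
\end{equation}
as $(s,t)\to0$, uniformly in $z,z'$. The first inequality holds because $(X',Y')$ is a coupling. For the second we bound a duality gap, as in the argument of Ambrosio reported by \citet{Gi}.

Let $\Lambda=\operatorname{supp}b_i\cup T^{-1}(\operatorname{supp}b_j)$, a compact subset of $B'$. Define
\[
\psi=\varphi-sb_i+t\,b_j\circ T,
\]
where the last term is extended by zero outside $B'$. For small $s,t$, the function $\psi$ is convex and $\nabla^2\psi\geq I/2$ on $B'$. Applying the inequality $x\cdot y\leq\psi(x)+\psi^*(y)$ to an optimal coupling of the perturbed distributions gives
\[
Q-D\leq2\,\E\big[\psi(X')+\psi^*(Y')-X'\cdot Y'\big].
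\]
By strict convexity of $\varphi$ on $B'$, the event $Y\in\operatorname{supp}b_j$ forces $X=T^{-1}(Y)$. So if $X\notin\Lambda$, then $X'=X$ and $Y'=Y\in\partial\varphi(X)=\partial\psi(X)$, and the bracket vanishes. If $X\in\Lambda$, then $Y=T(X)$, and Taylor's formula gives
\[
\nabla\psi(X')-Y'=(\nabla T(X)-I)\big(sv_i(X)+tv_j(Y)\big)+O_\eta(s^2+t^2).
\]
For small $s,t$, the supremum defining $\psi^*(Y')$ is then attained in $B'$. By strong convexity, the bracket is at most $|\nabla\psi(X')-Y'|^2$. Together with \eqref{eq:close} and $J_{ii},J_{jj}\leq2$, this proves \eqref{eq:gap}.

The function $Q$ is a quadratic polynomial with $Q(0,0)=D_{ij}$ and $\partial_s\partial_tQ=-2J_{ij}$. Its first derivatives at the origin are $O(\eta^{p/2})$, because $\E|v_i(X)|+\E|v_j(Y)|\leq C\eta^{p/2}$ and $|X-Y|$ is bounded when $X\in\Lambda$.

\medskip\noindent\emph{Step 6: conclusion.}
Let $\Phi$ be a feature map of $F(W_2)$ on $\mathcal U$. Let $M$ be the Gram matrix of the three vectors
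\[
\frac1t\int\big(\Phi(\mu_{i,z}^t)-\Phi(\mu_{i,z})\big)w(z)\,dz,\qquad i=1,2,3.
\]
Its entries are
\[
M_{ij}=\iint\frac{\phi(D(t,t))-\phi(D(t,0))-\phi(D(0,t))+\phi(D(0,0))}{t^2}\,w(z)w(z')\,dz\,dz'.
\]
By \eqref{eq:diag}, \eqref{eq:reg} and dominated convergence, $M_{ii}\to-2J_{ii}\Gamma$ as $t\to0$. For $i<j$, by \eqref{eq:gap} the quotient under the integral equals
\[
-2\phi'(D_{ij})J_{ij}+O\big(\eta^p|\phi''(D_{ij})|\big)+O\big(e(\delta)^2|\phi'(D_{ij})|\big)+o(1)
\]
as $t\to0$, uniformly in $z,z'$. For fixed $\delta$, the factor $\phi''(D_{ij})$ is bounded, by Step 2.

Now let $t\to0$, then $\eta\to0$, and then $\delta\to0$. By \eqref{eq:gamma}, \eqref{eq:J1} and \eqref{eq:J2}, the matrix
\[
-2\Gamma\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix}
\]
is a limit of Gram matrices, so it is positive semidefinite. The matrix in parentheses has eigenvalues $1$, $1+\sqrt2$ and $1-\sqrt2$, which have both signs. Hence $\Gamma=0$. \qed

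\end{document}
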